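# Order-Optimal Worst-Case Deviation-of-Information for Counting Sensors on a Shared Link without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deviation-of-information (DoI) counts the sensor events of which a remote monitor has not yet learned. We determine, up to an absolute constant factor, the best DoI that any policy without feedback can guarantee to $N$ counting sensors that share a link. The link delivers one message per slot and has $p$ strict priority classes. The signals are arbitrary, subject to a token-bucket constraint on their sum with burst $\sigma$ and integer rate $\lambda\ge2$. For $p+1\le\ln N$, the best deterministic guarantee has order $\sigma+\lambda(p+1)N^{1/(p+1)}$. On a first-in first-out link with $\sigma=0$ this is $\lambda\sqrt N$, whereas time-triggered and event-triggered systems both need order $\lambda N$. About $\ln N$ classes match a controller with complete feedback within a constant factor. We also determine the optimal order for every violation probability $\varepsilon\le1/20$, when the sensors randomize independently of each other and of the signals. The lower bounds use the Alon–Frankl–Lovász theorem on colorings of Kneser hypergraphs.

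## I. Introduction

We study $N$ sensors that count events and report their counts to a monitor over a common link. Each sensor sees only its own events and a clock. It receives no acknowledgments and no information about the queue. The monitor holds the freshest count that it has received from each sensor. The difference between the true and the held count is the deviation-of-information (DoI) of Noroozi and Fidler [1], a signal-aware counterpart of the age-of-information (AoI).

For one sensor with renewal events, [1] compares time-triggered and event-triggered sampling. The two achieve similar DoI. The event-triggered system uses less capacity, but its traffic is burstier. This raises two questions. What does the burstiness cost when a network is shared? And can some other trigger do much better than both?

These questions matter for applications such as alert counters and people counters at emergency exits. There, activity may concentrate at one sensor or appear at many at once, and no statistical model can be relied on. A time-triggered system serves a busy sensor as rarely as an idle one. In an event-triggered system many sensors may fire together, and the resulting queue delays all later updates.

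We assume only that the sensors together see at most $\sigma+\lambda u$ events in any $u$ slots, where $\lambda\ge2$. The link delivers one message per slot and has $p$ strict priority classes. The case $p=1$ is a first-in first-out (fifo) queue. Our main result, Th. 1, gives the best DoI guarantee over all causal policies without feedback, up to a factor that depends on none of the parameters. For $\sigma=0$ and guarantees that must always hold, the orders are as follows.

| System | Best DoI guarantee |
|---|---|
| Time-triggered | $\lambda N$ |
| Event-triggered with fixed thresholds, fifo | at least order $\lambda N$ |
| Any policy without feedback, fifo | $\lambda\sqrt N$ |
| Any policy without feedback, $p+1\le\ln N$ | $\lambda(p+1)N^{1/(p+1)}$ |
| Any policy without feedback, $p+1\ge\ln N$ | $\lambda(1+\ln N)$ |
| Central controller (known order [7], [8]) | $\lambda(1+\ln N)$ |

The theorem also covers guarantees that may fail with probability $\varepsilon\le1/20$, for sensors that randomize independently. On a fifo link the optimal order is then
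$$\sigma+\lambda\min\left\{\sqrt N,\ \frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right\}.$$

The policies that attain these orders are simple. A threshold trigger is combined with a periodic message or with a random initial threshold, and a message gets a higher class the sooner it follows its predecessor.

Most of the work lies in the lower bound. To build a queue, one must make many sensors fire at nearly the same time. The rate constraint forbids giving them all the same events, and a policy may use the differing event times to keep their messages apart. We overcome this with a theorem from topological combinatorics.

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV bounds the delays of the proposed triggers and shows how queues can be forced under any policy. Sec. V contains the main result, and Sec. VI concludes.

## II. Related Work

AoI and its relation to remote estimation are surveyed in [2]. Optimal sampling of a Wiener process with acknowledgments is solved in [3], and sampling rules for a Poisson counting process observed through a queue are analyzed in [4]. Tail bounds of the DoI without feedback are derived in [1]. They are extended in [5] to event triggers with a minimal and a maximal update interval, so the combination of a threshold and a timer is not new. These works treat stochastic signals. The vulnerability of event-triggered systems to simultaneous events is a classical concern in real-time systems [6].

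The closest mathematical relative of our problem is the cup flushing game. An adversary pours one unit per step into $N$ cups, and a player who sees all cups empties one. The optimal fill has order $\ln N$, and randomization reduces it to order $\ln\ln N$ with high probability [7], [8]. Bender, Farach-Colton, and Kuszmaul [9] prove tight doubly exponential tails for the related cup game using random initial offsets. A central player with inexact observations is studied in [10]. Our problem has no central player, since each cup must request service on its own.

Similar questions arise for statistics counters in routers [11]. Zhao, Xu, and Liu [12] flush such counters through a fifo buffer and use random initial values to prevent simultaneous overflows. We take the random offset and its Chernoff analysis from [9], [12]. The halving argument for our logarithmic lower bound is the standard one for cup games.

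Distributed count tracking [13] minimizes the number of messages and does not model queueing. Error-dependent priorities are used in networked control, for example in the try-once-discard protocol [14], where arbitration compares the current errors of all nodes.

To our knowledge, the polynomial lower bounds, the tight dependence on the number of classes, and the use of Kneser hypergraphs [15], [16] in this problem are new.

## III. Sensor Model and Performance Metrics

### A. Sensor Model

Time is divided into slots $t=1,2,\dots$. Sensor $i\in\{1,\dots,N\}$ has a non-decreasing event count $C_i(t)\in\mathbb N_0$ with $C_i(0)=0$. Fix integers $\sigma\ge0$ and $\lambda\ge2$. The signals are *admissible* if their sum has a token-bucket envelope [17], that is,
$$\sum_{i=1}^N\bigl(C_i(t)-C_i(s)\bigr)\le\sigma+\lambda(t-s)\quad\text{for all }0\le s\le t.\tag{1}$$
The condition $\lambda\ge2$ means that the link cannot report each event separately.

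In each slot a sensor may generate finitely many messages. A message has a class in $\{1,\dots,p\}$ and carries a sample, which is a value that the sensor's count has taken in that slot.

**Definition 1 (Policy without feedback).** The messages of sensor $i$ in slot $t$ are a measurable function of $i$, $t$, the counts $C_i(1),\dots,C_i(t)$, and a random seed $\omega_i$. The seeds are independent, and the signals do not depend on them.

Policies may use unlimited memory and may depend on all parameters of the model.

### B. Queueing Model

All messages enter one lossless queue. They are ranked by decreasing class, then by increasing generation slot, then by sensor index and order of generation. At the end of each slot, the link delivers the top-ranked message, if there is one.

A message is *queued in slot $t$* if it was generated in a slot $s\le t$ and was not delivered before slot $t$. Its age is then $t-s$.

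### C. Definition of Performance Metrics

Let $\hat C_i(t)$ be the largest sample of sensor $i$ delivered in slots $1,\dots,t$, or zero if there is none. The DoI is read just before the delivery:
$$\Phi_i(t)=C_i(t)-\hat C_i(t-1).$$
A policy *guarantees $x$ at level $\varepsilon$* if $\mathsf P[\Phi_i(t)>x]\le\varepsilon$ for all admissible signals, all $i$, and all $t$. We denote by $\Phi^*_\varepsilon$ the smallest guarantee of a policy without feedback. For $\varepsilon=0$, it bounds every peak of the DoI.

Throughout, $0\le\varepsilon\le1/20$. For $\varepsilon>0$ we write
$$L=\ln(1/\varepsilon),\qquad n_\varepsilon=L/\ln L,$$
so that $e\le n_\varepsilon\le L$. For $\varepsilon=0$ we set $n_\varepsilon=\infty$.

## IV. Delay and Backlog Bounds

This section provides the lemmas for the main result. Lem. 1 is used for the upper bound, and Lem. 2 and Lem. 3 for the lower bound.

### A. Triggers with Graded Priorities

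Fix integers $k\in\{1,\dots,p\}$ and $R\ge2$, and let $\alpha=4\lambda R$. A sensor processes its events one at a time. It generates an *event message* whenever $\alpha$ events have occurred since its previous message, or since the start. We use two variants.

* **Heartbeat variant.** Sensor $i$ also generates a message after the events of each slot $t\equiv2i\pmod{2N}$. We set $B=2N$.
* **Offset variant**, for $\varepsilon>0$. The first threshold of each sensor is uniform on $\{1,\dots,\alpha\}$, and there are no heartbeats. We set $B=RL/\ln R$.

Define the decreasing deadlines
$$d_j=2+3\sigma/\lambda+BR^{-j},\qquad j\ge0.$$
The *gap* of a message is the difference between its generation slot and that of the same sensor's previous message. A message receives the largest class $j\in\{2,\dots,k\}$ for which its gap is at most $d_{j-1}$. It receives class 1 if there is no such $j$ or no previous message. Thus a sensor raises the class whenever its previous message could still be queued.

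**Lemma 1 (Delay bounds).** *Consider admissible signals and a slot $t$. In the heartbeat variant, each message of class $j$ queued in slot $t$ has age at most $d_j$. In the offset variant, this holds for all queued messages together with probability at least $1-\varepsilon$.*

*Proof.* Consider a message of class $j$ queued in slot $t$. Let $u$ be maximal such that some message of class at least $j$ is queued in each of the slots $t-u+1,\dots,t$. Our message has age at most $u-1$.

In the first $u-1$ of these slots, the link delivers messages of class at least $j$. By maximality of $u$, these messages and ours were all generated within the $u$ slots. Hence at least $u$ messages of class at least $j$ are generated in these slots.

*a) Heartbeat variant, or $j\ge2$.* At most $(u+1)/2$ of the messages are heartbeats. Each of the others accounts for $\alpha$ events since its sensor's previous message, and these sets of events are disjoint.

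All these events lie in the last $u+d_{j-1}$ slots. For $j\ge2$ this follows from the class rule. For $j=1$ it follows from the heartbeats, since $d_0\ge2N$. By (1),
$$u\le\frac{u+1}{2}+\frac{\sigma+\lambda(u+d_{j-1})}{4\lambda R}.$$
Using $R\ge2$, we obtain
$$u-1\le1+\frac{\sigma/\lambda+d_{j-1}}{R}\le d_j .$$

*b) Offset variant and $j=1$.* Let $X_u$ be the number of messages generated in the last $u$ slots. An age above $d_1$ requires $X_u\ge u$ for some integer $u>d_1+1$.

A sensor with $m$ events in these slots contributes $\lfloor m/\alpha\rfloor$ messages plus a Bernoulli variable, with total mean $m/\alpha$. The contributions are independent, so $\mathsf E[\zeta^{X_u}]\le e^{(\zeta-1)\mathsf E[X_u]}$ for $\zeta\ge1$. Since $u\ge3\sigma/\lambda$, (1) gives $\mathsf E[X_u]\le u/(3R)$. Chernoff's bound with $\zeta=3R$ yields
$$\mathsf P[X_u\ge u]\le\bigl(e/(3R)\bigr)^u\le R^{-u}.$$
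The sum over $u>d_1+1$ is at most $R^{-d_1}\le R^{-L/\ln R}=\varepsilon$. ∎

### B. Forcing a Backlog

We now turn to arbitrary policies. A *bundle* consists of $\lfloor\lambda/2\rfloor\ge\lambda/3$ events. Each slot has two *positions*. An *input* assigns each position to at most one sensor, which is then *fed* one bundle in that slot. Every input satisfies (1), even if $\sigma=0$.

We say that the classes up to $j$ are *blocked for $T$ slots after slot $s$* if $j=0$, or if at least $T$ messages of class at least $j$ remain in the queue after the delivery in slot $s$. A message of class at most $j$ that is generated after slot $s$ then cannot be delivered in slots $s+1,\dots,s+T$.

We use the following theorem of Alon, Frankl, and Lovász [16], which generalizes Lovász's solution of Kneser's conjecture [15].

**Theorem (Alon–Frankl–Lovász).** *Let $r\ge2$ and $z,c\ge1$ be integers. Suppose that the $z$-element subsets of a set with at least $rz+(c-1)(r-1)$ elements are colored with $c$ colors. Then there are $r$ pairwise disjoint $z$-element subsets of the same color.*

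**Lemma 2 (Disjoint patterns with a common label).** *Let $b,z\ge1$ be integers. Consider at least $21bz$ sensors and a set of $21bz$ positions, whose $z$-element subsets we call patterns. Suppose that each pair of a sensor and a pattern has a label in $\{0,1,\dots,6z\}$. Then there are $3b$ pairs with distinct sensors, pairwise disjoint patterns, and the same label.*

*Proof.* Color each pattern with its most frequent label. At least $21bz/(6z+1)\ge3b$ sensors have this label for the pattern. Since
$$3bz+6z(3b-1)\le21bz,$$
the theorem applies with $r=3b$ and $c=6z+1$. It gives $3b$ disjoint patterns of one color. Each has at least $3b$ suitable sensors, so distinct sensors can be chosen one after another. ∎

We apply the lemma as follows. For even $b$, a *$(b,z)$-test* is an interval of $12bz$ slots, divided into $6z$ windows of $2b$ slots. Its patterns use the $21bz$ positions in the first seven eighths of the interval.

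Fix $j<p$, the seeds, and the input before the test. The label of a sensor and a pattern is the index of the first window in which the sensor, if fed that pattern, generates a message of class above $j$. The label is 0 if there is no such window. Because there is no feedback, the label does not depend on what the other sensors are fed.

Suppose that $3b$ pairs as in Lem. 2 have a common nonzero label, and let $\tau$ be the last slot of that window. Feed these sensors their patterns up to slot $\tau$. They generate at least $3b$ messages of class above $j$ in a window with at most $2b$ deliveries. Therefore
$$\text{the classes up to }j+1\text{ are blocked for }b\text{ slots after }\tau.\tag{2}$$

This already proves the square-root lower bound for deterministic policies on a fifo link. Take $j=0$, $z=2b$, and $N\ge42b^2$, and start the test in slot 1. If the common label is 0, a sensor can be fed $2b$ bundles without generating a message. Otherwise the link is blocked for $b$ slots, during which we feed $2b$ bundles to one sensor. In both cases the DoI reaches $2b$ bundles.

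### C. Blocking the Classes in Turn

With several classes, we block one after another. To obtain the correct dependence on $p$, we must also carry unreported events from each stage to the next. The *deficit* of sensor $i$ after slot $s$ is $C_i(s)-\hat C_i(s)$, measured in bundles. It is a lower bound on $\Phi_i(s)$ in the same unit.

Fix an integer $g\ge1$ and define
$$T(q,y)=(12g)^{q+1}\,16^{y}.$$

**Lemma 3 (Accumulation of deficit).** *Consider a policy without feedback and fix its seeds. Let $q\in\{0,\dots,p\}$ and $y,M\ge0$ be integers, and let $T=T(q,y)$. Suppose that the input is fixed up to slot $s$, and that*

1. *the classes up to $p-q$ are blocked for $T$ slots after $s$;*
2. *each sensor in a set $P$ of $5T$ sensors has deficit at least $M$ after $s$.*

*Then the input can be continued, feeding only sensors of $P$, so that one of them has deficit at least $M+yg$ after some slot in $\{s,\dots,s+2T\}$.*

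*Proof.* We use induction on $q$. The case $y=0$ is trivial, so let $y\ge1$. Call the slots $s+1,\dots,s+T$ the *period*, and call a message *urgent* if its class exceeds $p-q$.

Consider the $T$ top-ranked messages that remain after slot $s$, or all remaining messages if there are fewer. Remove their senders from $P$. This leaves a set $P_1$ of at least $4T$ sensors. No earlier message of these sensors can be delivered in the period, and their new non-urgent messages are blocked. Hence:

> $(*)$ A sensor of $P_1$ that generates no urgent message in the period has no delivery in the period. Its deficit grows by every bundle that it is fed.

If $q=0$, no message is urgent. We feed one sensor of $P_1$ one bundle per slot, and $T\ge yg$ proves the claim. Now let $q\ge1$.

*a) Many sensors generate urgent messages without being fed.* Suppose that at least $2T$ sensors of $P$ do so in the period. We feed no sensor. After slot $s+T$, at least $T$ urgent messages remain, and at least $4T$ sensors of $P$ have had no delivery in the period.

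Since $T(q-1,y)\le T/12$, the induction hypothesis applies at slot $s+T$ with parameters $q-1$, $y$, and $M$. It gives the claim by slot $s+2T$.

*b) Otherwise.* There is a set $P_2\subseteq P_1$ of at least $2T$ sensors that generate no urgent message in the period if they are not fed. For $\nu=0,\dots,y-1$, let
$$b_\nu=T(q-1,y-\nu)=\frac{T}{12g\,16^\nu},\qquad z_\nu=2^\nu g .$$
Each $b_\nu$ is an even integer. Test $\nu$ is the $(b_\nu,z_\nu)$-test, with $j=p-q$, on the last $12b_\nu z_\nu=T/8^\nu$ slots of the period. Its patterns lie entirely before test $\nu+1$.

We compute labels under the hypothesis that the sensor is fed the pattern and nothing else in the period. A sensor of $P_2$ then generates no urgent message between slot $s$ and the start of the test. So label 0 means that it generates none in the whole period.

For $\nu=0,1,\dots$ in turn, apply Lem. 2 to test $\nu$ and the sensors of $P_2\setminus Q_{\nu-1}$, where $Q_{-1}=\emptyset$. Let $Q_\nu$ be the set of the $3b_\nu\le T/4$ selected sensors. The lemma applies because
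$$|P_2\setminus Q_{\nu-1}|\ge7T/4\ge21b_\nu z_\nu .$$
So far we have only selected pairs. We now choose the input.

If all $y$ tests yield label 0, we feed one sensor of $Q_{y-1}$ its pattern. By $(*)$, its deficit after slot $s+T$ is at least $M+2^{y-1}g\ge M+yg$.

Otherwise, let $\nu$ be the first test with a nonzero label, and let $\tau$ be the last slot of the corresponding window. Feed the sensors of $Q_{\nu-1}$ their patterns, and feed those of $Q_\nu$ their patterns up to slot $\tau$. The sensors are distinct and the patterns are disjoint, so this is an input. By (2), the classes up to $p-q+1$ are blocked for $b_\nu$ slots after $\tau$.

At least $5b_\nu$ sensors have deficit at least $M+\nu g$ after $\tau$:

* If $\nu=0$, apply $(*)$ to the unfed sensors of $P_2\setminus Q_0$. There are at least $7T/4\ge5b_0$ of them.
* If $\nu\ge1$, apply $(*)$ to the $3b_{\nu-1}=48b_\nu$ sensors of $Q_{\nu-1}$. Their label is 0, and each has been fed $2^{\nu-1}g\ge\nu g$ bundles.

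The induction hypothesis applies at slot $\tau$ with parameters $q-1$, $y-\nu$, and $M+\nu g$. It gives a deficit of at least $M+yg$ by slot $\tau+2b_\nu\le s+2T$. ∎

## V. DoI Bounds

### A. Analysis

For $n\ge1$ define
$$h_q(n)=\min_{k\in\{1,\dots,q\}}k\,n^{1/k},\qquad h_q(\infty)=\infty .$$
This equals $q\,n^{1/q}$ if $q\le\ln n$, and it has order $1+\ln n$ otherwise.

**Theorem 1 (Optimal order of the DoI).** *Consider the model of Sec. III with integers $N,p\ge1$, $\lambda\ge2$, $\sigma\ge0$, and with $0\le\varepsilon\le1/20$. Let*
$$h=\min\bigl\{h_{p+1}(N),\ h_p(n_\varepsilon)\bigr\}.$$
*Then*
$$\max\Bigl\{\sigma+\lambda,\ \frac{\lambda h}{16000}\Bigr\}\ \le\ \Phi^*_\varepsilon\ \le\ 4\sigma+16\lambda h .$$

In particular, $\Phi^*_\varepsilon$ equals $\sigma+\lambda h$ up to an absolute constant factor. The constants are not optimized.

*Proof.* We prove the upper bound first, and then the lower bound in two ranges of $h$.

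*a) Upper bound.* Consider either variant of Sec. IV-A and a slot $t$ in which the conclusion of Lem. 1 holds. Let $m_1,m_2,\dots$ be the messages of sensor $i$, up to slot $t$, that were generated after its freshest message delivered before slot $t$. If none has been delivered, take all its messages. They are all queued in slot $t$.

If $m_r$ has class $j$, the gap of $m_{r+1}$ is at most the age of $m_r$, which is at most $d_j$. Hence $m_{r+1}$ has class at least $\min\{j+1,k\}$. It follows that $m_k$, if it exists, has class $k$.

The sensor generates a message at least once every $\alpha$ events. If $m_k$ does not exist, then $\Phi_i(t)\le k\alpha$. If it exists, its sample exceeds $\hat C_i(t-1)$ by at most $k\alpha$, and all later events lie within $d_k+1$ slots. By (1), in both cases,
$$\Phi_i(t)\le k\alpha+\sigma+\lambda(d_k+1)=4\sigma+\lambda\bigl(4kR+3+BR^{-k}\bigr).\tag{3}$$

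For the heartbeat variant, take $R=\max\{2,\lceil N^{1/(k+1)}\rceil\}\le2N^{1/(k+1)}$. Then $BR^{-k}\le2R$, and (3) is at most
$$4\sigma+8\lambda(k+1)N^{1/(k+1)}.$$
Round robin with period $N$ guarantees $\sigma+\lambda N$. Together, these policies cover all terms of $h_{p+1}(N)$.

For the offset variant, take $R=\max\{2,\lceil n_\varepsilon^{1/k}\rceil\}\le2n_\varepsilon^{1/k}$. We have $\ln R\ge(\ln n_\varepsilon)/k\ge(\ln L)/(2k)$, and therefore
$$BR^{-k}\le R\,\frac{\ln L}{\ln R}\le2kR .$$
So (3) is at most $4\sigma+16\lambda k\,n_\varepsilon^{1/k}$. Choosing the best policy and the best $k$ proves the upper bound.

*b) A logarithmic lower bound.* Giving $\sigma+\lambda$ events to one sensor in slot 1 shows $\Phi^*_\varepsilon\ge\sigma+\lambda$. Let $\ell=\ln\min\{N,n_\varepsilon\}$. We show that
$$\Phi^*_\varepsilon\ge\lambda(1+\ell)/9.\tag{4}$$
For $\ell\le5$ this follows from $\Phi^*_\varepsilon\ge\lambda$. For $\ell>5$, let $n=2^m$ be the largest power of two that is at most $e^\ell/3$. Then $m\ge\ell-3\ge(1+\ell)/3$.

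Fix the seeds and start with the first $n$ sensors as candidates. Given $2^j$ candidates with $j\ge1$, feed each one bundle during the next $2^{j-1}$ slots. Keep $2^{j-1}$ of them that have no delivery in these slots. After slot $n-1$, one candidate is left, and its deficit is $m$.

This input and this sensor depend on the seeds. However, there are at most $n(n+1)^{2(n-1)}\le(2n)^{2n}$ possible pairs of an input and a sensor. Some fixed pair therefore has deficit $m$ with probability at least $(2n)^{-2n}$.

This probability exceeds $\varepsilon$. For $\varepsilon=0$ that is clear. For $\varepsilon>0$ we have $2n<n_\varepsilon\le L$, and so $2n\ln(2n)<n_\varepsilon\ln L=L$. Since a bundle has at least $\lambda/3$ events, (4) follows.

*c) The case $h<1728p$.* If $p\ge1+\ell$, the choice $k=\lfloor\ell\rfloor+1$ in the definition of $h$ gives
$$h\le e(1+\ell).\tag{5}$$
If $p<1+\ell$, then $h<1728(1+\ell)$. In both cases (4) yields $\Phi^*_\varepsilon\ge\lambda h/15552$.

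*d) The case $h\ge1728p$.* Set
$$g=\Bigl\lfloor\frac{h}{1728p}\Bigr\rfloor\ge1,\qquad z=pg,\qquad b=T(p-1,p)=(192g)^p .$$
Then $h/3456\le z\le b$ and $192g\le h/(9p)$. From $h\le2pN^{1/(p+1)}$ we obtain
$$21bz\le p\,(192g)^{p+1}\le p\,(2/9)^{p+1}N\le N .$$
For $\varepsilon>0$, the inequality $h\le p\,n_\varepsilon^{1/p}$ gives $9b\le n_\varepsilon$, and so $9b\ln(7b)<L$. Thus, also for $\varepsilon=0$,
$$(7b)^{-9b}>\varepsilon.\tag{6}$$

Consider the $(b,z)$-test with $j=0$ that starts in slot 1. The label of a sensor and a pattern is now a random variable that depends only on that sensor's seed. Assign to each pair its most likely label, which has probability at least $1/(6z+1)\ge1/(7b)$. Apply Lem. 2 to these labels.

If the common label is 0, feed one selected sensor its pattern. With probability at least $1/(7b)$ it generates no message during the test, and its DoI reaches $z$ bundles.

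Otherwise, feed all $3b$ selected sensors their patterns up to the last slot $\tau$ of the common window. The seeds are independent. So with probability at least $(7b)^{-3b}$, each of these sensors generates a message in that window. By (2), class 1 is then blocked for $b$ slots after $\tau$.

For each seed vector in this event, apply Lem. 3 with $q=p-1$, $y=p$, $M=0$, and the first $5b$ sensors. It provides a continuation of the input over $2b$ slots, a sensor, and a slot at which the DoI is at least $z$ bundles. The number of possible such triples is at most
$$(5b+1)^{4b}\cdot5b\cdot(2b+1)\le(7b)^{4b+2}.$$
Hence some fixed triple succeeds with probability at least $(7b)^{-7b-2}\ge(7b)^{-9b}$.

In both cases we have found an input, a sensor, and a slot that do not depend on the seeds. By (6), the DoI there is at least $z$ bundles with probability above $\varepsilon$. Therefore $\Phi^*_\varepsilon\ge\lambda z/3\ge\lambda h/10368$. ∎

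The theorem also holds for signals that move up or down by one at each event. In that case the monitor holds the freshest delivered sample, and the DoI is its absolute error. This error is at most the number of unreported events, and counting signals are a special case.

### B. Comparison with Other Systems

*1) Time-triggered and event-triggered systems.* The two classical triggers both miss the optimum by a polynomial factor.

**Proposition 1.** *Let $p=1$, $\sigma=0$, and $\varepsilon=0$. The best guarantee of a fixed, signal-agnostic schedule is $\lambda N$. If sensor $i$ sends exactly at every $\alpha_i$-th event, the guarantee is at least $\lambda N/2$ for every choice of the thresholds.*

*Proof.* Under a fixed schedule, some sensor has no delivery in slots $1,\dots,N-1$. Give it $\lambda$ events per slot. Its DoI in slot $N$ is $\lambda N$, and round robin attains this value.

For the threshold trigger, first bring each count to $\alpha_i-1$. Then give each sensor one more event, two sensors per slot. After these $\lceil N/2\rceil$ slots, $\lfloor N/2\rfloor$ messages remain in the queue. Now give one sensor $\lambda$ events per slot. Its DoI reaches at least $\lambda(\lfloor N/2\rfloor+1)$. ∎

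*2) Systems with feedback.* A *central controller* sees all counts, may randomize, and in each slot conveys the current count of one sensor of its choice. It can match any causal policy on our link, whatever feedback that policy uses.

**Corollary 1 (Priorities replace feedback).** *Under the assumptions of Th. 1, let $\ell=\ln\min\{N,n_\varepsilon\}$. The best guarantee of a central controller has order $\sigma+\lambda(1+\ell)$. A policy without feedback attains this order if $p\ge1+\ell$. For $\sigma=\varepsilon=0$ and $N\to\infty$, attaining this order without feedback requires $p=\Omega(\ln N)$.*

*Proof.* Part b) of the proof of Th. 1 uses only that one sensor is served per slot, so it applies to a central controller. If $p\ge1+\ell$, then (5) and Th. 1 give a matching policy without feedback, which the controller can also simulate.

For the last claim, suppose that $kN^{1/k}\le A\ln N$ for some $k\le p+1$ and a constant $A$. With $v=(\ln N)/k$ we have $v^2/2\le e^v\le Av$. Hence $p+1\ge(\ln N)/(2A)$, and the claim follows from Th. 1. ∎

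### C. Numerical Results

The table evaluates the proven bound (3) for the heartbeat variant with $\sigma=0$. The entries are DoI guarantees in multiples of $\lambda$, rounded up. The parameters $(k,R)$ are in parentheses.

| $N$ | Time-triggered | $p=1$ | $p=2$ | $p=8$ |
|---|---|---|---|---|
| $10^2$ | 100 | 60 (1, 7) | 48 (2, 4) | 47 (3, 3) |
| $10^4$ | $10^4$ | 569 (1, 71) | 209 (2, 17) | 97 (7, 3) |
| $10^6$ | $10^6$ | 5660 (1, 707) | 956 (2, 79) | 162 (8, 4) |

If a violation probability of $\varepsilon=10^{-6}$ is acceptable, the offset variant with $k=1$ and $R=3$ guarantees $28\lambda$ on a fifo link for every $N$.

## VI. Conclusions

We determined, up to a constant factor, the best worst-case DoI of counting sensors that share a constant-rate link without feedback. For deterministic guarantees on a fifo link, neither time-triggering nor event-triggering is of optimal order, but their combination is. Each additional priority class lowers the exponent of $N$, and logarithmically many classes match complete feedback in order. Independent randomization gives statistical guarantees that do not grow with the number of sensors.

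The sharp constants remain open. Our results also do not cover random service times, or statistical guarantees for sensors that share a random seed.
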